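# A square-root law for log-linear learning under Byzantine attacks in two-convention coordination games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Log-linear learning maximizes welfare in a graphical coordination game, even when some agents are fixed. How much of this guarantee survives if Byzantine imposters also send arbitrary, adaptively chosen signals over a few links? We allow at most $\delta$ such links per edge incident to an unfixed agent. Once the network, fixed agents and links are in place, the operator draws one perceived payoff gain for all agents. Risk is the worst-case expected fraction of optimal welfare lost in the long run, as noise vanishes.

With two conventions, the best deterministic gain has risk tending to $\min\{1/2,(2+\alpha_{\rm sys})/(3+3\alpha_{\rm sys})\}$ as $\delta\downarrow0$, where $\alpha_{\rm sys}$ is the true gain. The best randomized gain has risk of order $\sqrt\delta$. We determine the leading constant, an asymptotically optimal distribution, and the asymptotic tradeoff with the risk from fixed agents alone. With three or more conventions, not all equally valuable, every randomization of the perceived values has risk bounded away from zero, even with at most one imposter on arbitrarily large networks of bounded degree.

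## I. Introduction

An agent in a distributed system acts on what its neighbors appear to be doing, and a compromised neighbor can appear to do anything. A basic requirement on a distributed algorithm is therefore that a small share of compromised links causes only a small loss of performance.

We study this requirement in graphical coordination games. Agents choose between conventions $x$ and $y$ and benefit from matching their neighbors, with $x$ offering an extra payoff gain $\alpha_{\rm sys}$. They revise their choices by log-linear learning [2], [3]. Paarporn, Alizadeh and Marden [1] introduced an operator who defends such a system by choosing the gain $\alpha$ that the agents perceive. They showed that $\alpha=\alpha_{\rm sys}$ is perfectly secure against *focused* attacks, which fix the actions of selected agents. Larger gains protect against *broad* attacks, which attach a static imposter to every agent. Randomizing over finitely many gains improves the tradeoff between the two.

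Both attacks in [1] are static. We consider focused attacks assisted by a few *Byzantine* imposters, which watch the play and change what they display. Their links never move. If the displays were constant, a share $\delta$ of such links would cost only $O(\delta)$ at the true gain.

Our first contribution is the exact limiting risk of the best deterministic gain (Theorem 1). However small $\delta>0$ is, that risk exceeds $1/3$, and it is at least $1/2$ when $\alpha_{\rm sys}\le1$. For rational gains, two imposters of bounded degree come arbitrarily close to this bound.

Our second contribution solves the randomized design problem to leading order. For every gain distribution of bounded support, we determine the risk up to constant factors in terms of its focused risk and its concentration function (Theorem 2). The optimal risk is $2\sqrt{\lambda\delta}+O(\delta)$ for an explicit $\lambda$. An operator who keeps the focused risk below $\gamma$, where $\delta\ll\gamma\le\sqrt{\lambda\delta}$, can achieve Byzantine risk $\gamma+\lambda\delta/\gamma$ to leading order and no better (Theorem 3). The upper bounds hold on every graph and against every history-dependent policy.

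Our third contribution shows that this defense fails once there are three conventions, not all equally valuable (Theorem 4).

The closest work on dynamic attacks is [4], [5]. Those dynamic adversaries relocate their imposters over time, so every agent is exposed, and the exact results mainly concern ring graphs. Byzantine players and perturbed costs in best-response dynamics are studied in [6]–[8], which measure how bad a *reachable* state can be under a worst-case update order. Here the update order is random and the damage must persist. Shah and Marden [9] prove fragility of completely uncoupled learning, a different information model. Hill, Collins and Brown [10] use the temperature of log-linear learning as a defense in set cover games.

We borrow several ideas. Sending successive waves through a layered graph is a technique of [7], [8]. Comparing extremal boundary conditions through a convex free energy is classical for the Ising model [11], and randomness is known to suppress their influence in related settings [12]. The counter in Section VII uses Granovetter's staggered thresholds [13]. The star examples come from [1].

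## II. Preliminaries

### A. Graphical coordination games

Let $G=(\mathcal N,\mathcal E)$ be a finite, connected, simple graph. A *fixed set* $F=(F_x,F_y)$ specifies agents that always play $x$ or always play $y$. The remaining agents form the nonempty set $H$ of *free* agents. All action profiles below respect $F$. Let $m$ be the number of edges with at least one free endpoint.

Write $e_x(a)$ and $e_y(a)$ for the numbers of edges coordinated on $x$ and on $y$ in profile $a$, and put
$$W_q(a):=q\,e_x(a)+e_y(a).$$
Throughout,
$$s:=1+\alpha_{\rm sys}>1,\qquad q:=1+\alpha>1,$$
and we use $\alpha$ and $q$ interchangeably to index the operator's choice. The *welfare* is $W:=W_s$, which is half the sum of the agents' true payoffs. Its maximum $W^*$ satisfies
$$W^*\ge \frac{s}{1+s}\,m,\qquad W^*\ge s\,e_x(a)\quad\text{for all }a. \tag{1}$$
For the first bound, average the profiles in which all free agents play $x$ or all play $y$, with weights $1/(1+s)$ and $s/(1+s)$.

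### B. Log-linear learning algorithm

An agent's perceived utility $U_i(x)$ is $q$ times its number of $x$-neighbors, and $U_i(y)$ is its number of $y$-neighbors. At each step a uniformly chosen free agent $i$ revises its action, selecting $c$ with probability proportional to $e^{\beta U_i(c)}$.

We use one standard result [2], [3]. In a game with exact potential $\phi$, this chain has stationary distribution proportional to $e^{\beta\phi}$. As $\beta\to\infty$, that distribution tends to the uniform distribution on the maximizers of $\phi$. Without imposters, $W_q$ is an exact potential.

## III. Model of adversarial influence

### A. Byzantine attacks and worst-case risk metric

The adversary attaches $k_i\ge0$ *imposter links* to each free agent $i$. Let $k:=\sum_i k_i$. At each step every link displays a convention, and its agent counts the link as one more neighbor playing that convention. As in [1], imposters contribute nothing to welfare.

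A *policy* chooses the displays. It may depend on $q$, $\beta$, the whole history, the identity of the revising agent and the adversary's own randomness. It does not see the random draw that the revising agent is about to make.

An *instance* is a triple $\mathcal I=(G,F,(k_i))$. Its long-run welfare and risk at $q$ are
$$w(q;\mathcal I):=\liminf_{\beta\to\infty}\ \inf_{\text{policy},\,a(0)}\ \liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,W(a(t)),$$
$$R(q;\mathcal I):=1-\frac{w(q;\mathcal I)}{W^*}.$$
The infimum is the value of a finite Markov decision process and is continuous in $(q,\beta)$, so $R$ is Borel in $q$.

**Definition 1.** For a probability distribution $\mu$ on gains $\alpha>0$, the *worst-case Byzantine risk* at level $\delta\ge0$ is
$$R_\delta(\mu):=\sup_{\mathcal I:\ k\le\delta m}\ \int R(q;\mathcal I)\,d\mu .$$
For a deterministic gain we write $R_\delta(\alpha)$.

The instance is chosen before the gain is drawn, but the policy may use the realized gain. The quantity $R_0(\mu)$ is the worst-case expected focused risk of [1], except that ties among stochastically stable states are averaged.

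### B. Worst-case risk of deterministic gains

Define
$$\rho(q):=\min\Big\{\frac12,\frac{q+1}{3q}\Big\},\qquad \rho:=\rho(s).$$

**Theorem 1.** *For every $\delta\in(0,1]$,*
$$\rho\ \le\ \inf_{\alpha>0}R_\delta(\alpha)\ \le\ R_\delta(\alpha_{\rm sys})\ \le\ \rho+4(2+\alpha_{\rm sys})\delta .$$
*Moreover, let $\alpha$ be rational and $\eta>0$. On arbitrarily large networks, two imposters can cause risk at least $\rho-\eta$ at gain $\alpha$. At each step, each imposter displays one convention on all its links. All degrees, including the imposters', are bounded in terms of $\alpha$, $\alpha_{\rm sys}$ and $\eta$.*

**Remark 1.** The damage comes from changing the displays. Constant displays add a term in $[0,sk]$ to the potential $W$. By (1), they cause risk at most $(1+s)\delta$ at the true gain.

## IV. Randomized operator strategies

### A. Worst-case expected risks

The *concentration function* of $\mu$ is $Q_\mu(\delta):=\sup_u\mu([u,u+\delta])$.

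**Theorem 2.** *For every $\mu$ and every $\delta\in(0,1]$,*
$$R_\delta(\mu)\ge\max\{R_0(\mu),\ \rho\,Q_\mu(\delta)\}.$$
*If $\mu$ is supported in $(0,\bar\alpha]$ with $\bar\alpha\ge\alpha_{\rm sys}$, then also*
$$R_\delta(\mu)\le R_0(\mu)+24(1+\bar\alpha)^2\,Q_\mu(\delta).$$

A strategy that mixes finitely many gains with probabilities $p_j$, as in [1], therefore has risk at least $\rho\max_jp_j$ for every $\delta>0$. In contrast, $R_\delta(\mu)\to R_0(\mu)$ as $\delta\downarrow0$ for every atomless $\mu$ of bounded support.

### B. Risk tradeoffs under randomized operator strategies

Spreading the gain lowers its concentration but moves it away from $\alpha_{\rm sys}$. The next result quantifies this tradeoff. Let
$$\lambda:=\frac{\rho\,(1+s)^2}{16\,s}.$$

**Theorem 3.** *The following hold for all sufficiently small $\delta>0$. The threshold on $\delta$ and the implied constants depend only on $\alpha_{\rm sys}$.*

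*(a) For $\delta\le\gamma\le\sqrt{\lambda\delta}$,*
$$\inf\{R_\delta(\mu):R_0(\mu)\le\gamma\}=\Big(\gamma+\frac{\lambda\delta}{\gamma}\Big)\big(1+O(\delta/\gamma)\big).$$

*(b) Without a constraint on the focused risk,*
$$\inf_\mu R_\delta(\mu)=2\sqrt{\lambda\delta}+O(\delta).$$

*The uniform distribution on $[\alpha_{\rm sys}-8s\gamma,\ \alpha_{\rm sys}+8s\gamma]$ achieves the estimate in (a). With $\gamma=\sqrt{\lambda\delta}$ it achieves the estimate in (b).*

The operator needs no knowledge of the graph, and the agents need not identify any imposter.

### C. Limits of randomization

Now let $\mathcal C$ be a finite set of conventions. An edge yields $s_c>0$ if both endpoints play $c$, and zero if they differ. The operator draws a vector of positive perceived values $(q_c)_{c\in\mathcal C}$ from a distribution $\mu$. All other definitions are unchanged.

**Theorem 4.** *Suppose $|\mathcal C|\ge3$ and the values $s_c$ are not all equal. There are constants $c_0>0$ and $\Delta$, depending only on these values, with the following property. For every $\mu$, there are instances with arbitrarily large $m$ and expected risk at least $c_0$, in which:*

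- *there is at most one imposter, and at each step it displays one convention on all its links;*
- *every degree, including the imposter's, is at most $\Delta$.*

*In particular, $\inf_\mu R_\delta(\mu)\ge c_0$ for every $\delta>0$.*

## V. Proof of Theorems 1–3: Lower bounds

### A. Capturing a profile

A *move* consists of choosing the displays and then letting one free agent adopt a best response, with ties allowed. A profile $a^\dagger$ is *capturable* at $q$ if:

1. from every profile, some finite sequence of moves leads to $a^\dagger$;
2. under some choice of displays, each free agent's action in $a^\dagger$ is its unique best response.

**Lemma 1.** *For any number of conventions, if $a^\dagger$ is capturable, then under some policy depending only on the current profile, its stationary probability tends to $1$ as $\beta\to\infty$. Hence $w(q;\mathcal I)\le W(a^\dagger)$.*

*Proof.* At $a^\dagger$, use the displays from condition 2. At any other profile, use the displays of the first move in a shortest sequence leading to $a^\dagger$. That move occurs with probability at least $1/(|H||\mathcal C|)$, whatever $\beta$ is. So the expected hitting time of $a^\dagger$ is at most a constant $C$, uniformly in $\beta$ and the initial profile.

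The probability $\epsilon_\beta$ of leaving $a^\dagger$ in one step tends to zero. The stationary probability of $a^\dagger$ is the reciprocal of its mean return time, so it is at least $1/(1+C\epsilon_\beta)$. ∎

### B. The ladder network

For $p\ge1$ define
$$\theta(p):=\max\{3,\ 2+2/p\},\qquad \omega(p):=s+1+(p-2)^+ .$$
Checking the cases $s\le2$ and $s\ge2$ gives
$$s\theta(s)-\omega(s)=1+s=\rho\,s\,\theta(s). \tag{2}$$
We also have
$$\frac{\omega(p)}{\max\{s,p\}\,\theta(p)}\le1-\rho\qquad\text{for all }p\ge1. \tag{3}$$
Indeed, equality holds at $p=s$ by (2). For $p\le s$, the numerator is nondecreasing and the denominator is nonincreasing. For $p\ge s$, the ratio is $(s+1)/(2p+2)$ when $p\le2$ and $(s-1+p)/(3p)$ when $p\ge2$. Both expressions decrease in $p$.

**Lemma 2.** *Let $1\le q_1<q_2$, and put $\varepsilon:=(q_2-q_1)/(1+q_1)$ and $p:=q_1(1+\varepsilon)$. There is a sequence of instances, with profiles $a^\dagger$ and scale factors $L\to\infty$, such that $a^\dagger$ is capturable at every $q\in[q_1,q_2]$ and*
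$$\frac kL\to\varepsilon\,\theta(p),\qquad \frac mL\to\theta(p)+2p-1+(p-2)^+,$$
$$\frac{W(a^\dagger)}L\to\omega(p),\qquad \liminf\frac{W^*}L\ge\max\{s,p\}\,\theta(p).$$

*Proof.* Note that $[q_1,q_2]=[p/(1+\varepsilon),\,p+\varepsilon]$. First suppose $q_1,q_2$ are rational. Fix a rational $c\in(0,1)$ and set
$$f:=p(1+c)-1,\qquad g:=\Big(\frac{1+c}p-1\Big)^+,\qquad h:=(p-1-c)^+ .$$
Then
$$1+f=p(1+c),\qquad 1+c+h=p(1+g). \tag{4}$$

*Construction.* Choose a positive integer $M$ that makes all counts below integral. Take groups $A_j,B_j$ of $M$ agents each, for $1\le j\le n+1$. The group $A_{n+1}$ is fixed at $x$, the group $B_{n+1}$ is fixed at $y$, and the others are free. For each $j\le n$:

- Join $A_j$ completely to $A_{j+1}$, and $B_j$ completely to $B_{j+1}$.
- Join $A_j$ to $B_j$ by a $cM$-regular bipartite graph.
- Give each agent of $A_j$ its own $fM$ fixed $y$-neighbors and $\varepsilon(1+c)M$ imposter links.
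- Give each agent of $B_j$ its own $gM$ fixed $x$-neighbors, $hM$ fixed $y$-neighbors and $\varepsilon(1+g)M$ imposter links.

Each agent of $A_1\cup B_1$ also has $M$ further *entrance* links, which act as groups $A_0$ and $B_0$. We call $A_j\cup B_j$ *column* $j$. In the target $a^\dagger$, all groups $A_j$ play $x$ and all groups $B_j$ play $y$.

*Propagation.* For $q\in[q_1,q_2]$, equation (4) gives
$$q(1+\varepsilon)(1+g)\ge1+c+h,\qquad q(1+\varepsilon)(1+c)\ge1+f, \tag{5}$$
$$1+f+\varepsilon(1+c)\ge q(1+c),\qquad 1+c+h+\varepsilon(1+g)\ge q(1+g). \tag{6}$$
Suppose column $j-1$ and all links show $x$. By the first inequality in (5), $x$ is a best response for each agent of $B_j$, whatever the other agents play. Once $B_j$ plays $x$, the second inequality gives the same conclusion for $A_j$. Similarly, if column $j-1$ and all links show $y$, then (6) lets us move first $A_j$ and then $B_j$ to $y$.

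Sweeping from the left, we can therefore set columns $1,\dots,j$ to either convention without changing later columns.

*Stability.* Suppose $A_{j-1}$, $A_{j+1}$ and the links of $A_j$ show $x$. Then agents of $A_j$ strictly prefer $x$, because (5) and $c<1$ give
$$q\big(2+\varepsilon(1+c)\big)>1+f>c+f. \tag{7}$$
Likewise, if $B_{j-1}$, $B_{j+1}$ and the links of $B_j$ show $y$, then agents of $B_j$ strictly prefer $y$, because
$$2+h+\varepsilon(1+g)>q(1+g)>q(c+g). \tag{8}$$
So condition 2 holds when links display $x$ to the $A$ groups and $y$ to the $B$ groups.

*Reachability.* From any profile, perform the sweeps for $j=n,n-1,\dots,1$, using $x$ for even $j$ and $y$ for odd $j$. Even columns now play $x$ and odd columns play $y$. Next display $x$ to the $A$ groups and $y$ to the $B$ groups. By (7), every odd $A_j$ can move to $x$. By (8), every even $B_j$ can move to $y$. The result is $a^\dagger$.

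*Counting.* Put $L:=nM^2$ and $\vartheta:=2+c+g$. After division by $L$, and up to errors $O(1/n)$:

- the number of links is $\varepsilon\vartheta$;
- the number of edges is $\vartheta+f+h$;
- the welfare of $a^\dagger$ is $s+1+h$;
- the welfare when all free agents play $x$ is $s\vartheta$;
- the welfare when all free agents play $y$ is $2+c+f+h$, which equals $p\vartheta$ by (4).

Let $n\to\infty$ and $c\uparrow1$. Then $\vartheta\to\theta(p)$, $f\to2p-1$ and $h\to(p-2)^+$, which proves the claim. For general endpoints, use rational intervals in $[1,\infty)$ decreasing to $[q_1,q_2]$ and take a diagonal sequence. ∎

### C. Lower bounds in Theorems 1 and 2

The inequality $R_\delta\ge R_0$ is immediate. Apply Lemma 2 to any interval $[q_1,q_1+\delta]$ with $q_1\ge1$. Here $\varepsilon\le\delta/2$, so eventually $k\le\delta m$. By Lemma 1 and (3), the risk is at least $\rho-o(1)$ throughout this interval, and it is nonnegative elsewhere. Hence $R_\delta(\mu)\ge\rho\,Q_\mu(\delta)$. A point mass gives $R_\delta(\alpha)\ge\rho$.

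For the two-imposter claim, use the same construction with $p=q$ and $\varepsilon=0$. Inequalities (5)–(8) still hold, and only the $2M^2$ entrance links remain. Replace each entrance link by a new free agent, a *relay*. The relay is adjacent to the corresponding ladder agent, has $\lceil q\rceil-1$ fixed $y$-neighbors, and has one link from each of the two imposters.

Since $2q>\lceil q\rceil$ and $q<\lceil q\rceil+1$, a relay strictly prefers the majority convention among its three non-fixed inputs. When the imposters agree, any chosen relay can move to the convention they display. Thus the relays can reproduce every entrance display used above. When the imposters disagree, each relay strictly prefers its ladder neighbor's convention, and this holds the target in place. The extended target is therefore capturable.

Fix $c$ close enough to $1$, fix $M$, and let $n\to\infty$. The degrees stay bounded, and by (3) the risk eventually exceeds $\rho-\eta$. ∎

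### D. Lower bounds in Theorem 3

Let $\delta\le\gamma\le\sqrt{\lambda\delta}$ and $\tau:=4s\gamma$. Note that $\gamma\le\lambda\delta/\gamma$, so $\tau=O(\delta/\gamma)$.

If $\mu(q\ge s)\ge1/2$, set $I:=[s,s+\tau]$ and $J:=(s+\tau,\infty)$. Otherwise set $I:=[s-\tau,s]$ and $J:=(1,s-\tau)$. In both cases,
$$\mu(I)+\mu(J)\ge\tfrac12. \tag{9}$$
We attack the gains in $I$ with a ladder and those in $J$ with a star. All estimates below are limits along the sequence of Lemma 2, with counts and welfare divided by $L$.

*The ladder.* For the interval $I$ we have $p=s+O(\tau)$ and $\varepsilon=\frac{\tau}{1+s}(1+O(\tau))$. By (2),
$$k=\frac{\tau}{\rho s}\,(1+O(\tau)).$$
The ladder's optimal welfare is $O(1)$. Its target falls short of the optimum by at least $s\theta(p)-\omega(p)\ge1+s-O(\tau)$.

*The star.* Take one free center with $N_x$ fixed $x$-leaves and $N_y$ fixed $y$-leaves. Before rescaling, let $N_x+N_y=\lceil k/\delta\rceil$. Let $N_y/N_x$ tend, from inside $I$, to the endpoint of $I$ other than $s$. The star's optimal welfare is
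$$\frac{s}{1+s}\cdot\frac k\delta\,(1+O(\tau))=\frac{\tau}{\rho(1+s)\delta}\,(1+O(\tau)). \tag{10}$$
For $q\in J$, the center strictly prefers the convention with lower true welfare. It loses a fraction $\tau/(s+\tau)$ or $\tau/s$ of the star's optimum, according to the choice of $I$. Both fractions equal $4\gamma(1-O(\tau))$.

*Combining them.* Join a fixed $y$-agent of the ladder to a fixed $x$-leaf of the star. This edge affects neither welfare nor dynamics. The resulting instance is connected and satisfies $k\le\delta m$. Welfare is additive over the two parts. Each part evolves as a lazy version of its own chain, so Lemma 1 still applies to the ladder.

The total optimum is (10) times $1+O(\delta/\tau)$. Up to a factor $1-O(\delta/\gamma)$, the risk is therefore at least $\rho(1+s)^2\delta/\tau=4\lambda\delta/\gamma$ on $I$, and at least $4\gamma$ on $J$. Hence
$$R_\delta(\mu)\ge\big(1-O(\delta/\gamma)\big)\Big[\frac{4\lambda\delta}{\gamma}\,\mu(I)+4\gamma\,\mu(J)\Big]. \tag{11}$$

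For (b), take $\gamma=\sqrt{\lambda\delta}$. The two coefficients in (11) coincide, and (9) gives $R_\delta(\mu)\ge2\sqrt{\lambda\delta}-O(\delta)$.

For (a), suppose $R_0(\mu)\le\gamma$. The star alone then shows $\mu(J)\le1/4+O(\gamma)$. By (9), the bracket in (11) is at least
$$\frac{4\lambda\delta}\gamma\Big(\frac12-\mu(J)\Big)+4\gamma\,\mu(J).$$
This expression is nonincreasing in $\mu(J)$, so it is at least $(1-O(\gamma))(\gamma+\lambda\delta/\gamma)$. ∎

## VI. Proof of Theorems 1–3: Upper bounds

We first confine the attacked process between two extreme profiles. We then bound the loss between those profiles, and show that they are close for most gains. Fix an instance, and order profiles coordinatewise with $y<x$.

### A. Confining the process

Let $K(a):=\sum_{i\in H:\,a_i=x}k_i$. If all links always display $x$, or all always display $y$, the game has the respective potentials
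$$\phi_q^+:=W_q+qK,\qquad \phi_q^-:=W_q+k-K.$$
Each edge term of $W_q$ is supermodular, and $K$ is additive. The maximizers of each potential are therefore closed under $\vee$ and $\wedge$. Let $a^+$ be the largest maximizer of $\phi^+_q$ and $a^-$ the smallest maximizer of $\phi^-_q$. Put
$$\Phi(q):=\max_aW_q(a),\qquad Z(q):=e_x(a^+)-e_x(a^-).$$
Both link terms lie in $[0,qk]$, so
$$W_q(a^\pm)\ge\Phi(q)-qk. \tag{12}$$

**Lemma 3.** *Every maximizer $\hat a$ of $W_q$ satisfies $a^-\le\hat a\le a^+$. The long-run expected fraction of time spent outside the order interval $[a^-,a^+]$ tends to zero as $\beta\to\infty$, uniformly over policies.*

*Proof.* By supermodularity,
$$W_q(\hat a\vee a^+)\ge W_q(a^+)+W_q(\hat a)-W_q(\hat a\wedge a^+)\ge W_q(a^+).$$
Since $K$ is nondecreasing, $\hat a\vee a^+$ maximizes $\phi^+_q$. Thus $\hat a\le a^+$. The proof of $\hat a\ge a^-$ is symmetric.

Couple the attacked process with the two constant-display chains, using the same initial profile and the same revising agents. At each step draw one fresh uniform number. In each process, the reviser plays $x$ exactly when this number is below its probability of choosing $x$.

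That probability is nondecreasing in the neighbors' actions and in the displays. The attacked process therefore stays between the other two. As $\beta\to\infty$, their stationary distributions concentrate on profiles at most $a^+$ and at least $a^-$, respectively. ∎

### B. The loss between the extreme profiles

Let $u_i(a)$ be the change in $W_q$ when free agent $i$ switches its action. Define the total regret $\operatorname{reg}(a):=\sum_{i\in H}u_i(a)^+$.

**Lemma 4.** *Under every policy,*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\operatorname{reg}(a(t))\le qk+\frac{|H|}\beta .$$

*Proof.* Let $\psi(v):=1/(1+e^{-v})$. A revising agent $i$ switches with probability $\psi(\beta(u_i+\xi))$, where the displays contribute $|\xi|\le qk_i$. For every real $v$,
$$v^+-v\,\psi(\beta v)=|v|\,\psi(-\beta|v|)\le1/\beta .$$
Taking $v=u_i+\xi$ gives
$$u_i\,\psi(\beta(u_i+\xi))\ \ge\ (u_i+\xi)^+-\xi^+-\frac1\beta\ \ge\ u_i^+-qk_i-\frac1\beta .$$
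The conditional expected increment of $W_q$ is thus at least
$$\frac{\operatorname{reg}(a(t))-qk-|H|/\beta}{|H|}.$$
Summing over $t$ proves the claim, because $W_q$ is bounded. ∎

**Lemma 5.** *If $a^-\le a\le a^+$, then*
$$\Phi(q)-W_q(a)\le\rho(q)\,q\,Z(q)+2\big(qk+\operatorname{reg}(a)\big).$$

*Proof.* Write $\Gamma:=\Phi(q)-W_q(a)$ and $E:=qk+\operatorname{reg}(a)$. Let $D$ be the set of agents on which $a^-$ and $a^+$ differ. Split $D$ into the sets $X$ and $Y$ that play $x$ and $y$ in $a$.

Let $n_X$, $n_Y$ and $n_{XY}$ count the edges inside $X$, inside $Y$ and between them. Let $b_{Xx}$ count the edges from $X$ to $x$-players outside $D$, and define $b_{Xy},b_{Yx},b_{Yy}$ likewise. Then
$$Z=n_X+n_Y+n_{XY}+b_{Xx}+b_{Yx},$$
and direct counting gives
$$W_q(a^+)-W_q(a)=q(n_{XY}+b_{Yx})+(q-1)n_Y-b_{Yy}=(q+1)n_Y+\sum_{i\in Y}u_i(a), \tag{13}$$
$$W_q(a^-)-W_q(a)=n_{XY}+b_{Xy}-(q-1)n_X-qb_{Xx}=(q+1)n_X+\sum_{i\in X}u_i(a).$$
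Together with (12), these identities imply
$$\Gamma\le(q+1)n_Y+E,\qquad \Gamma\le(q+1)n_X+E. \tag{14}$$

Let $a'$ be obtained from $a$ by switching every agent in $D$. Comparing edge by edge,
$$W_q(a)+W_q(a')=W_q(a^+)+W_q(a^-)-(q+1)n_{XY}.$$
Since $W_q(a')\le\Phi(q)$, inequality (12) gives $\Gamma\le(q+1)n_{XY}+2E$. Adding this to the two inequalities in (14) yields
$$3\Gamma\le(q+1)Z+4E. \tag{15}$$

Next, (12) and the first equality in (13) give $q(n_{XY}+b_{Yx})\ge\Gamma-E-(q-1)n_Y$. Therefore
$$qZ\ \ge\ qn_X+n_Y+\Gamma-E\ \ge\ 2(\Gamma-E), \tag{16}$$
where the last step uses (14). The lemma follows from (15) and (16). ∎

For a maximizer $\hat a$ of $W_q$ and any $a\in[a^-,a^+]$, both $e_x(\hat a)$ and $e_x(a)$ lie between $e_x(a^-)$ and $e_x(a^+)$. Since $W=W_q+(s-q)e_x$,
$$W(\hat a)-W(a)\le\Phi(q)-W_q(a)+|q-s|\,Z(q).$$
Let $w_0(q)$ be the long-run welfare with the links removed, which is the average of $W(\hat a)$ over all maximizers. Lemmas 3–5 now give the main estimate:
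$$w(q;\mathcal I)\ \ge\ w_0(q)-\big(\rho(q)q+|q-s|\big)Z(q)-4qk. \tag{17}$$

### C. Averaging over the gain

**Lemma 6.** *For every $\bar q>1$,*
$$\int_1^{\bar q}Z(q)\,dq\le(1+\bar q)k .$$
*If $\mu$ is supported on $q\le\bar q$, then for every $\delta>0$,*
$$\int Z\,d\mu\le Q_\mu(\delta)\Big(m+k+\frac{(1+\bar q)k}{\delta}\Big).$$

*Proof.* The functions $\Phi^\pm(q):=\max_a\phi_q^\pm(a)$ are convex in $q$. They have subgradients
$$v^+(q):=e_x(a^+)+K(a^+),\qquad v^-(q):=e_x(a^-).$$
Thus $v^\pm$ are nondecreasing, and $0\le Z\le v^+-v^-$. Since $-k\le\Phi^+-\Phi^-\le qk$,
$$\int_1^{\bar q}(v^+-v^-)\,dq=\big[\Phi^+-\Phi^-\big]_1^{\bar q}\le(1+\bar q)k. \tag{18}$$
This proves the first claim.

By monotonicity, each set $I_z:=\{q\in[1,\bar q]:v^-(q)\le z<v^+(q)\}$ is an interval. It is empty unless $z$ lies in a fixed interval of length $m+k$. Covering $I_z$ by intervals of length $\delta$ gives $\mu(I_z)\le Q_\mu(\delta)(1+|I_z|/\delta)$. By Fubini's theorem,
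$$\int(v^+-v^-)\,d\mu=\int\mu(I_z)\,dz,$$
and $\int|I_z|\,dz$ is the integral in (18). The second claim follows. ∎

### D. Completing the proofs

*Theorem 1.* At $q=s$ we have $w_0=W^*$, and $sZ\le W^*$ by (1). Thus (17) and (1) bound the risk by $\rho+4sk/W^*\le\rho+4(1+s)\delta$. ∎

*Theorem 2.* Put $\bar q:=1+\bar\alpha$ and $Q:=Q_\mu(\delta)$. Covering the support by intervals of length $\delta$ shows $1\le Q(1+\bar\alpha/\delta)$, so $\delta\le\bar qQ$. By (17), Lemma 6 and $k\le\delta m$,
$$\int(w_0-w)\,d\mu\le2\bar q(3+\bar q)Qm+4\bar q^{\,2}Qm\le12\bar q^{\,2}Qm .$$
Dividing by $W^*\ge m/2$ proves the claim. ∎

*Theorem 3.* Let $\tau:=4s\gamma$ and let $q$ be uniform on $[s-2\tau,s+2\tau]$. For small $\delta$, this interval lies in $(1,\infty)$.

We first bound the focused risk, by a two-sided, continuous version of the estimate in [1, Theorem 3]. The function $\Phi$ is convex and piecewise linear. Let $j_u$ be the jump in its slope at a breakpoint $u$. By (1),
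$$\sum_uj_u\le\max_ae_x(a)\le W^*/s .$$
If $q$ is not a breakpoint, then $w_0(q)=\Phi(q)+(s-q)\Phi'(q)$, and hence
$$W^*-w_0(q)=\sum_{u\text{ between }s\text{ and }q}|u-s|\,j_u .$$
A breakpoint at distance $d>0$ from $s$ enters this sum with probability $(2\tau-d)^+/(4\tau)$. Since $d(2\tau-d)\le\tau^2$, we obtain
$$R_0(\mu)\le\frac{\tau}{4s}=\gamma .$$

On the support of $\mu$, we have $\rho(q)q+|q-s|=\rho s+O(\tau)$. By (17) and the first part of Lemma 6,
$$\int(w_0-w)\,d\mu\le\frac{\rho s(1+s)k}{4\tau}+O(k).$$
Dividing by $W^*\ge sm/(1+s)$ gives
$$R_\delta(\mu)\le\gamma+\frac{\lambda\delta}\gamma+O(\delta).$$
The error term is a relative error of $O(\gamma)=O(\delta/\gamma)$, which proves (a). Taking $\gamma=\sqrt{\lambda\delta}$ proves (b). ∎

## VII. Proof of Theorem 4: Three or more conventions

We build a chain of identical stages, each of which controls the next. The third convention lets the large pulls on a controlling agent cancel. As a result, the construction works on a neighborhood of the true values that does not shrink as the chain grows.

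Scale the true values so that the largest is $s_z=1$. Let $s_x=\sigma<1$ be the smallest, and let $y$ be any third convention. Scaling perceived values only rescales $\beta$, so we may assume $q_z=1$.

### A. Construction

Fix integers $b>8/\sigma$ and $d>(4b+4)/\sigma$. For labels $c_1,\dots,c_r\in\{x,y\}$ and $S\subseteq\{1,\dots,r\}$, define
$$\operatorname{imb}(S):=s_x\,|\{j\in S:c_j=x\}|-s_y\,|\{j\in S:c_j=y\}| .$$
Choose $c_r,c_{r-1},\dots,c_{b+1}$ in this order, taking $x$ exactly when the labels already chosen have nonpositive imbalance. The imbalance then stays in $[-1,1]$. Set $c_1=\dots=c_b=x$. Every suffix of $\{1,\dots,r\}$ now has imbalance at most $b+1$ in absolute value. Fix $r\ge b(b+1)$ so large that at least $bd$ labels equal $x$.

The network has $n$ stages. Each stage consists of:

- a *counter*, which is a clique on agents $1,\dots,r$, where agent $j$ is assigned the pair $\{z,c_j\}$;
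- a *bus* of $b$ mutually nonadjacent agents, each assigned the pair $\{x,y\}$ and joined to the whole counter.

Each bus agent is also joined to $d$ *drivers*, and no driver serves two bus agents. In stage $\ell\ge2$, the drivers are $x$-labelled counter agents of stage $\ell-1$. In stage $1$ they are new agents, called *relays*. Each relay is assigned the pair $\{x,z\}$ and has one link from the single imposter.

Every free agent receives its own fixed neighbors in both conventions of its pair. We use enough that each of these conventions has true payoff at least $r+b+d+2$. Any other convention has true payoff at most $r+b+d$. Subject to this, rounding lets us make the payoff difference due to fixed neighbors match any prescribed *offset* within $1/2$. We prescribe:

- for a bus agent, the offset $-\sigma d/2$ in favor of $x$ over $y$;
- for counter agent $j$, the following offset in favor of $z$ over $c_j$:
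$$3-(j-1)+s_{c_j}\big(b/2+|\{i>j:c_i=c_j\}|\big).$$

For a relay, take $N_x$ fixed $x$-neighbors, where $N_x$ is large and $\sigma(N_x+1)$ is not an integer. This is possible because $0<\sigma<1$. Take $N_z:=\lfloor\sigma(N_x+1)\rfloor$ fixed $z$-neighbors, and put $\varphi:=\sigma(N_x+1)-N_z\in(0,1)$. Suppose its bus neighbor plays $x$ or $y$. Under the true values, the relay's payoff difference $U(x)-U(z)$ is then at least $\varphi$ when the imposter displays $x$, and at most $\varphi-1$ when it displays $z$.

All degrees are bounded independently of $n$. Hence there is an $\eta\in(0,\sigma)$, independent of $n$, such that every perceived vector in
$$\mathcal U:=\{q:\ |q_c-s_c|\le\eta\text{ for all }c\}$$
changes each payoff difference by less than $\min\{\varphi,1-\varphi\}\le1/2$.

### B. Best responses

Fix $q\in\mathcal U$. Best responses always lie in the assigned pairs. After one move by every free agent, we may therefore assume that all actions lie in those pairs. Relays then strictly prefer the displayed convention, $x$ or $z$.

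Call a counter agent *on* if it plays $z$, and *off* otherwise. Call a counter *balanced* if its set $S$ of off agents satisfies $|\operatorname{imb}(S)|\le2b+1$. For a bus agent,
$$U(x)-U(y)=\sigma\big(\#\{\text{its drivers playing }x\}-d/2\big)+\operatorname{imb}(S)+e,\qquad |e|\le1 .$$
Since $\sigma d/2>2b+2$, we obtain:

**(B)** If its counter is balanced, a bus agent strictly prefers $x$ when all its drivers play $x$, and strictly prefers $y$ when they all play $z$.

For counter agent $j$, let $\nu_j$ be the number of agents in its own bus that play $c_j$. Put $w_{ij}:=1+s_{c_j}\mathbf 1\{c_i=c_j\}\ge1$. Our choice of offset gives
$$U_j(z)-U_j(c_j)=\sum_{i>j,\ i\text{ on}}w_{ij}-\sum_{i<j,\ i\text{ off}}w_{ij}+s_{c_j}\Big(\frac b2-\nu_j\Big)+\zeta_j, \tag{19}$$
where $1\le\zeta_j\le4$. Here $\zeta_j$ collects the constant $3$, a pull of at most $1$ toward $c_j$ from the next stage, and an error of at most $1$ from rounding and perception. Since $b>8/\sigma$, equation (19) implies:

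**(C1)** If no later agent is on and the whole bus plays $c_j$, then $j$ strictly prefers to be off.

**(C2)** If no later agent is on and at least $b$ earlier agents are off, then $j$ strictly prefers to be off.

**(C3)** If all earlier agents are on and no agent of its bus plays $c_j$, then $j$ strictly prefers to be on.

**Lemma 7.** *From any profile in the assigned pairs, the counter of stage $\ell$ can be turned entirely off, or entirely on, by moves involving only relays and stages $1,\dots,\ell$.*

*Proof.* We use induction on $\ell$. The drivers of stage $\ell$ can all be set to $x$, or all to $z$, without changing that stage or any later one. For $\ell=1$ this holds because relays follow the imposter. For $\ell>1$ it is the induction hypothesis. By (B), whenever counter $\ell$ is balanced, its bus can therefore be set to either $x$ or $y$.

Let $j$ be the last on agent of the counter. If at least $b$ earlier agents are off, turn $j$ off using (C2). Otherwise the off set consists of a suffix and fewer than $b$ other agents, so the counter is balanced. Set the bus to $c_j$ and turn $j$ off using (C1). Repeating this turns the whole counter off.

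From there, turn on $j=1,\dots,r$ in order. The off set is always a suffix, so before each step we can set the bus to the convention other than $c_j$ and apply (C3). ∎

### C. The welfare loss

Let $a^\dagger$ be the profile in which all counters are off and all buses and relays play $x$. To reach it, apply Lemma 7 to stages $n,n-1,\dots,1$. Then move the relays to $x$, and move the buses to $x$ using (B).

When the imposter displays $x$, every action in $a^\dagger$ is a unique best response. For buses this follows from (B), for counter agents $j\le b$ from (C1), and for $j>b$ from (C2). Thus $a^\dagger$ is capturable at every $q\in\mathcal U$.

Starting from $a^\dagger$, switch on the agents of one counter in the order $1,\dots,r$, keeping all buses at $x$. Equation (19) also holds for the true values. So welfare increases by at least
$$r-\frac b2\operatorname{imb}(\{1,\dots,r\})\ \ge\ r-\frac{b(b+1)}2\ \ge\ \frac r2 .$$
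Distinct counters are not adjacent, so these gains add, and $W^*-W(a^\dagger)\ge nr/2$. Bounded degrees give $W^*\le Cn$ with $C$ independent of $n$. By Lemma 1, if $\mu(\mathcal U)\ge1/2$, the expected risk is at least $r/(4C)$ for every $n$.

Suppose instead that $\mu(\mathcal U)<1/2$. Then for some $c\ne z$, one of the events $\{q_c>s_c+\eta\}$ and $\{q_c<s_c-\eta\}$ has probability at least $1/(4|\mathcal C|)$. Take a star with a free center, $N_z$ fixed $z$-leaves and $N_c$ fixed $c$-leaves. Choose $N_z/N_c$ in $(s_c,s_c+\eta)$ for the first event, and in $(s_c-\eta,s_c)$ for the second. On that event, the center strictly prefers the convention with lower true welfare.

These finitely many stars can be chosen independently of $\mu$. Their degrees are therefore bounded above, and their relative losses are bounded below, in terms of the true values alone. To obtain arbitrarily large instances, connect copies of the star in a path, using edges between fixed agents of different conventions. This completes the proof. ∎

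## VIII. Summary

With two conventions, an arbitrarily small share of Byzantine links removes the perfect security that the true gain offers against focused attacks. No deterministic gain or fixed finite mixture makes the risk vanish with that share. A suitably spread uniform gain reduces the risk to $2\sqrt{\lambda\delta}+O(\delta)$, which is optimal to leading order among all gain distributions. With three or more conventions, not all equally valuable, no distribution of perceived values makes the risk vanish.

These results concern log-linear learning with common perceived values drawn once. As in [1], they take the worst case over networks and take the long-run limit before noise vanishes. The attacks wait for favorable update orders, so their running times, although bounded independently of $\beta$, may be very long. It remains open whether comparable damage can be done in polynomial time, and whether another learning rule can secure three conventions.
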